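# Attainment of Generalized Cramér–Rao Bounds by I.I.D. Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under regularity conditions, an i.i.d. sample attains the usual Cramér–Rao Lower Bound (CRLB) exactly when it comes from an exponential family. Dhadumia and Kumar recently attached a CRLB to every Bregman divergence and observed that i.i.d. samples generally fail to attain it. In this paper, we find all the exceptions among continuous densities on a path-connected sample space. The sample size $n\ge2$, the dimension of the parameter, the divergence and the estimator are arbitrary. Apart from the classical case, there are exactly two exceptions. The first is a pair of observations from a scale family of $F$-distributions with equal degrees of freedom, with a density power divergence. The second is a sample of any size from a compound Poisson–exponential family, with the divergence given by $\varphi'(p)=-(\log p)^2$. For density power divergences, the classification holds on every sample space. For finite models containing the uniform distribution, we show that only the classical case occurs when $n\ge3$, and that this fails for $n=2$.

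## 1 Introduction

Let $(\mathcal X,\mu)$ be a $\sigma$-finite measure space and let $\{p_\theta:\theta\in\Theta\}$ be strictly positive probability densities on it. We assume that $\Theta\subseteq\mathbb R^k$ is open and connected, and that distinct parameters give distinct distributions. An i.i.d. sample $\mathrm X=(X_1,\dots,X_n)$ has the joint density
$$p_\theta(\mathrm x)=p_\theta(x_1)\cdots p_\theta(x_n).$$
Throughout, $\varphi$ is a $C^2$ function with $\varphi''>0$ on an open interval containing all values of the joint density.

Let $T(\mathrm X)$ be unbiased for $r(\theta)\in\mathbb R^k$, and let $J(\theta)$ be the Jacobian of $r$. The $\varphi$-CRLB of Dhadumia and Kumar [7, Th. 4] is the inequality
$$V_{\varphi,\theta}[T(\mathrm X)]\succeq\frac{J(\theta)\,[G_n^{(\varphi)}(\theta)]^{-1}J(\theta)^\top}{\int[\varphi''(p_\theta(\mathrm y))]^{-1}d\mu^n(\mathrm y)}.\tag{1}$$
Here $G_n^{(\varphi)}(\theta)=\int\varphi''(p_\theta)\,\nabla_\theta p_\theta\nabla_\theta p_\theta^\top\,d\mu^n$, and the covariance is taken under the escort density proportional to $1/\varphi''(p_\theta(\mathrm x))$. The choice $\varphi'(p)=\log p$ gives the usual CRLB. The choice $\varphi_\alpha'(p)=(p^\alpha-1)/\alpha$, which corresponds to the density power divergence, gives the $\alpha$-CRLB. Bounds involving escort distributions go back to Naudts [11].

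**Definition 1.** A statistic $T:\mathcal X^n\to\mathbb R^k$ is *$\varphi$-efficient* if
$$\varphi'\big(p_\theta(\mathrm x)\big)=C(\mathrm x)+Z(\theta)+\lambda(\theta)^\top T(\mathrm x)\qquad\text{for all }\mathrm x\in\mathcal X^n,\ \theta\in\Theta,\tag{2}$$
where $Z$ and $\lambda$ are $C^1$ and $\lambda$ has an invertible Jacobian.

By [7, Th. 6], under the regularity conditions I–VII of that paper, equality holds in (1) for all $\theta$ if and only if (2) holds. We work directly with (2), so those conditions are needed only when we return to (1).

**Remark 1.** If a strictly monotone function $\Psi$ makes $\Psi(p_\theta)-\Psi(p_{\theta'})$ constant, then one density dominates the other, and so $\theta=\theta'$. Hence $\lambda$ is injective, and we may use it as the parameter on the open connected set $\Lambda=\lambda(\Theta)$. Subtracting (2) at different parameter values shows that the model and $\varphi$ determine $T$ and $\lambda$ up to affine maps. We identify statistics related by such a map. We also identify two functions $\varphi'$ that are affinely related on the range of the joint density.

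The multivariate Student $t$-distribution satisfies the analogue of (2), but its coordinates are dependent. For independent observations, [7] makes two negative observations. The mean of $n>2$ Bernoulli trials does not attain the $\alpha$-CRLB [7, Ex. 1]. A product of power-law densities contains interaction terms, so it generally does not have the form (2) [7, Secs. 3 and 5]. This leads to the following question. *Can an i.i.d. sample of size $n\ge2$ ever attain a $\varphi$-CRLB other than the usual one, and if so, when?*

Consider the following three cases. In the last two, $k=1$, $t$ is a real function on $\mathcal X$, and $\sigma=\sigma(\theta)>0$ is a $C^1$ reparametrization.

**(E) Exponential families.** For any $n$ and $k$,
$$p_\theta(x)=e^{c(x)+z(\theta)+\lambda(\theta)^\top t(x)},\qquad\varphi'(p)=\log p,\qquad T=\sum_it(x_i).$$

**(F) Two $F$-distributed observations.** For $n=2$ and $\gamma>0$,
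$$p_\theta(x)=\Big(\sigma t(x)+\frac1\sigma\Big)^{-2\gamma},\qquad\varphi'(p)=-p^{-1/(2\gamma)},\qquad T=t(x_1)\,t(x_2).$$
The image of $\mu$ under $t$ is $t^{\gamma-1}dt/B(\gamma,\gamma)$ on $(0,\infty)$. Thus $\sigma^2t(X_1)$ has the $F(2\gamma,2\gamma)$-distribution.

**(P) Poisson–exponential observations.** For any $n$ and a constant $c>0$,
$$p_\theta(x)=c\exp\Big(-\sigma t(x)-\frac1\sigma\Big),\qquad\varphi'(p)=-\Big(\log\frac p{c^n}\Big)^2,\qquad T=\Big(\sum_it(x_i)\Big)^2.$$
The image of $c\mu$ under $t$ is the measure on $[0,\infty)$ that gives $[0,t]$ the mass $I_0(2\sqrt t)=\sum_{j\ge0}t^j/(j!)^2$. Its Laplace transform is $e^{1/\sigma}$. Thus $t(X_1)$ is a sum of a Poisson$(1/\sigma)$ number of exponential variables of rate $\sigma$.

All three cases satisfy (2). For (F) and (P), this follows from the identities
$$\Big(\sigma t_1+\frac1\sigma\Big)\Big(\sigma t_2+\frac1\sigma\Big)=t_1+t_2+\frac1{\sigma^2}+\sigma^2t_1t_2,\qquad\Big(\sigma s+\frac n\sigma\Big)^2=2ns+\frac{n^2}{\sigma^2}+\sigma^2s^2.$$
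Our main result (Theorem 2) is that this list is complete for continuous densities on a path-connected sample space. It uses (2) at a single sample size and assumes nothing about the form of $T$.

For $\varphi'=\log$, the characterization of attainment is due to Fend [8] and Wijsman [13]. The closest rigidity result we know for general $\varphi$ is Naudts' uniqueness theorem [12, Th. 4]. It says, under a range condition, that a model is a generalized exponential family for essentially one entropy, the natural parameter being held fixed. Case (P) has two representations, with the different natural parameters $\sigma$ and $\sigma^2$. The $(h,\tau)$-exponential families of Matsuzoe and Takatsu [10], for which Dhadumia [6] has since obtained an attainable bound, have the form (2) with $\varphi'=h'\circ\tau$. Our results therefore also determine when these families are i.i.d. models.

The two exceptional laws have appeared elsewhere. Case (F) includes the generalized Cauchy densities used in robust signal processing [5]. Its restriction to $n=2$ resembles the failure, at that sample size, of Gauss's characterization of the normal law [2]. Case (P) is the Tweedie family of order $3/2$, which is also exceptional in a problem of sequential prediction [4].

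Section 2 treats the $\alpha$-CRLB on an arbitrary sample space. Section 3 proves the main result, and Section 4 treats finite sample spaces. Section 5 contains concluding remarks. Two auxiliary proofs and the calculations for the examples are in the Appendix.

## 2 Attainment of the $\alpha$-CRLB

For $\varphi=\varphi_\alpha$, equation (2) becomes
$$P_\theta(x_1)\cdots P_\theta(x_n)=N(\mathrm x)+F(\theta)+\omega(\theta)^\top T(\mathrm x),\qquad P_\theta:=p_\theta^\alpha.\tag{3}$$
This can be studied by counting dimensions.

**Theorem 1.** *Let $n\ge2$ and $\alpha\ne0$. A $\varphi_\alpha$-efficient statistic exists if and only if $\alpha<0$ and case (F) holds with $\gamma=-1/(2\alpha)$. In particular, $n=2$ and $k=1$.*

*Proof.* Only necessity remains to be shown. Let $E$ be the linear span of the functions $P_\theta$. No two of them are proportional, since each $p_\theta$ integrates to one. By (3), the tensor powers $P_\theta^{\otimes n}$ span a space of dimension at most $k+2$. Hence $\dim E\le k+2$.

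Suppose that $\dim E=k+2$. Choose a basis of $E$ among the $P_\theta$, and one further member of the family. The latter has at least two nonzero coordinates, so its tensor power contains a mixed term. This gives $k+3$ independent tensor powers, which is impossible. Thus $\dim E\le k+1$.

For fixed $x_0$, the map $\theta\mapsto P_\theta/P_\theta(x_0)$ is a continuous injection of $\Theta$ into an affine hyperplane of $E$. By invariance of domain, $\dim E=k+1$ and the image is open in the hyperplane. So the $P_\theta^{\otimes n}$ span the whole symmetric power $\operatorname{Sym}^nE$, and
$$\binom{n+k}{k}\le k+2.$$
Since $n\ge2$, this forces $k=1$ and $n=2$. Moreover, $N,1,T$ is then a basis of $\operatorname{Sym}^2E$.

Since $1\in\operatorname{Sym}^2E$, fixing the second variable gives $1\in E$. Write $P_\theta=a(\theta)+b(\theta)\tau$, where $1,\tau$ is a basis of $E$. Apply to (3) the linear functional that equals $1$ at $N$ and vanishes at $1$ and $T$. We obtain
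$$b\,(c_1a+c_2b)=1$$
for constants $c_1,c_2$. By Remark 1, $b$ is injective, so $c_1\ne0$. Put $w=a+c_2b/c_1$ and $t=(\tau-c_2/c_1)/c_1$. Then
$$P_\theta=w+t/w.$$
The function $w(\theta)$ is continuous, injective and nonzero, so $s=w^2$ ranges over an open interval $(s_0,s_1)$. On this interval, normalization gives
$$\int|s+t|^{1/\alpha}\,d\mu=s^{1/(2\alpha)}.\tag{4}$$

Suppose that $w<0$. Positivity of $P_\theta$ then gives $t\le-s_1$. For $s,s'<s_1$, the ratio $|s+t|/|s'+t|$ is bounded above and below uniformly in $t$. So the left side of (4) is finite, positive and analytic on $(-\infty,s_1)$. Hence (4) extends to $(0,s_1)$, and letting $s\downarrow0$ gives a contradiction.

Thus $w>0$ and $t\ge-s_0$, and in the same way (4) extends to $(s_0,\infty)$. If $\alpha>0$, Fatou's lemma shows that the left side grows at least like $s^{1/\alpha}$, which is impossible. So $\gamma=-1/(2\alpha)$ is positive. Substitute
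$$(s+t)^{-2\gamma}=\frac1{\Gamma(2\gamma)}\int_0^\infty u^{2\gamma-1}e^{-u(s+t)}\,du$$
in (4). Uniqueness of Laplace transforms gives $\int e^{-ut}d\mu=\Gamma(2\gamma)u^{-\gamma}/\Gamma(\gamma)$ for almost every $u>0$. A second application shows that the image of $\mu$ under $t$ is $t^{\gamma-1}dt/B(\gamma,\gamma)$. This is case (F) with $\sigma=1/w$. ∎

In case (F), $t(X_1)$ has a continuous distribution, and $T$ has a finite mean only if $\gamma>1$. This gives the following extension of [7, Ex. 1] to all models and all estimators.

**Corollary 1.** *Let $\alpha\ne0$ and $n\ge2$. Suppose that, under conditions I–VII of [7], an estimator based on an i.i.d. sample attains the $\alpha$-CRLB for all $\theta$. Then $n=2$, $k=1$, $-\frac12<\alpha<0$, and the model is not discrete.*

Every $\alpha$ in this interval occurs.

**Example 1.** Let $0<q<1$, and let $X_1,X_2$ be i.i.d. with Lebesgue density
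$$p_\theta(x)=\frac{N_q}{\theta}\Big(1+\Big|\frac x\theta\Big|^q\Big)^{-2/q},\qquad x\in\mathbb R,\ \theta>0,$$
where $N_q$ is the normalizing constant. The statistic $T=|X_1X_2|^q$ is unbiased for $\theta^{2q}/(1-q)^2$. It attains the $\alpha$-CRLB with $\alpha=-q/2$, and both sides of (1) equal $4q\,\theta^{4q}/(1-q)^2$. See Appendix C.

## 3 Attainment of the $\varphi$-CRLB: The Continuous Support Case

In this section, we assume the following condition.

**(C)** $\mathcal X$ is a path-connected topological space, $\mu$ is a Borel measure that is positive on nonempty open sets, and each $p_\theta$ is continuous.

No differentiability in $x$ is required. Example 1 satisfies (C). So does the next example, which realizes case (P) with Lebesgue measure.

**Example 2.** On $(0,\infty)$, let $t(x)=0$ for $x\le1$, and define $t(x)$ by $I_0(2\sqrt{t(x)})=x$ for $x>1$. Let
$$p_\theta(x)=e^{-\theta t(x)-1/\theta},\quad\theta>0,\qquad\varphi'(p)=\log p\cdot|\log p|.$$
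For every $n$, the statistic $\sum_it(X_i)$ attains the usual CRLB. Its square attains the $\varphi$-CRLB for $r(\theta)=n^2\theta^{-4}+2n\theta^{-3}$. See Appendix C.

We first take $k=1$, with parameter $\lambda$ in an open interval $\Lambda$. Let $\mathcal A$ and $\mathcal P_2$ denote the polynomials of degree at most one and at most two, respectively. Put
$$H(u)=\varphi'(e^u),\qquad\ell_x(\lambda)=\log p_\lambda(x),$$
$$L=\{\ell_x:x\in\mathcal X\},\qquad S=\{\ell_{x_1}+\dots+\ell_{x_n}:\mathrm x\in\mathcal X^n\}.$$
The values of the functions in $S$ form an interval $I$. On it, $H$ is $C^1$ and $H'>0$. Equation (2) says that
$$H(f)=Z+a_f,\qquad a_f\in\mathcal A,\qquad\text{for every }f\in S.\tag{5}$$

We give $L$ and $S$ the topology of pointwise convergence. Both are connected, and $f\mapsto a_f$ is a homeomorphism of $S$ onto a subset of the plane $\mathcal A$. The set $L$ has more than one point, since otherwise all the densities would be uniform.

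The following proposition is a substitute for differentiating (5) in $x$.

**Proposition 1.** *For every $x$, there is a pointwise limit $v_x=\lim_jc_j(\ell_{x_j}-\ell_x)$, with $c_j\in\mathbb R$ and $\ell_{x_j}\to\ell_x$, such that*
$$H'(f)\,v_x\in\mathcal A\setminus\{0\}\quad\text{for every }f\in S\text{ having }\ell_x\text{ as a summand.}\tag{6}$$
*If $n\ge2$, each ratio $v_x/v_y$ is a ratio of affine functions.*

*Proof.* Since $L$ is connected, we can choose $\ell_{x_j}\to\ell_x$ with $\ell_{x_j}\ne\ell_x$. Let $g$ be a sum of $n-1$ members of $L$. By (5),
$$H(\ell_{x_j}+g)-H(\ell_x+g)=h_j\cdot(\ell_{x_j}-\ell_x)\in\mathcal A\setminus\{0\},$$
where $h_j\to H'(\ell_x+g)>0$ pointwise.

For one fixed $g$, choose $c_j$ to normalize these affine functions, and pass to a convergent subsequence. Then $c_j(\ell_{x_j}-\ell_x)$ converges pointwise to some $v_x\not\equiv0$. For any other $g$, the function $H'(\ell_x+g)v_x$ is a pointwise limit of affine functions, which proves (6). The last assertion follows by taking an $f$ with both $\ell_x$ and $\ell_y$ as summands. ∎

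Note that $v_x$ is continuous and has at most one zero.

**Proposition 2.** *If $n\ge2$, then $Z\notin\mathcal A$. Consequently, no member of $S$ is constant.*

*Proof.* See Appendix A. ∎

We now distinguish two cases, according to whether $L$ lies on a straight line in the space of functions on $\Lambda$.

**Proposition 3.** *If $n\ge2$ and $L$ does not lie on a line, then on $I$ the function $H(u)$ is an affine function of $u$, or of $e^{\alpha u}$ for some $\alpha\ne0$.*

*Proof.* Put $K=H'\circ H^{-1}$, so that $H'(f)=K(Z+a_f)$. We show that $K$ is affine on $H(I)$.

*Step 1: the set of the $a_f$ has interior.* Choose three affinely independent members of $L$. There are two points of $\Lambda$ at which their values give three non-collinear points of $\mathbb R^2$. Let $x(s)$, $0\le s\le1$, be a path through the three corresponding points of $\mathcal X$. Fix a sum $g_0$ of $n-2$ members of $L$, and put
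$$f_{s,s'}=\ell_{x(s)}+\ell_{x(s')}+g_0.$$
If a compact connected set $\Gamma\subset\mathbb R^2$ lies on no line, then $\Gamma+\Gamma$ has nonempty interior [3, Th. 3]. Apply this to the values of $\ell_{x(s)}$ at the two chosen points. It follows that the functions $a_{f_{s,s'}}$ cover an open ball $U_0\subset\mathcal A$.

*Step 2: reduction to a finite-dimensional space.* Fix $x_0$, and put $v=v_{x_0}$ and $R_f=vH'(f)$. By Proposition 1, for each $x$ we can write $v/v_x=c_x/b_x$ with $b_x,c_x\in\mathcal A\setminus\{0\}$. By (6),
$$b_xR_f\in\mathcal P_2\quad\text{whenever }\ell_x\text{ is a summand of }f.\tag{7}$$
So $R_f$ is rational. If it is not in $\mathcal P_2$, it has exactly one pole, and this pole is the zero of $b_x$ for every summand $\ell_x$.

The set of $(s,s')$ with $R_{f_{s,s'}}\notin\mathcal P_2$ is open in $[0,1]^2$. On a rectangle inside this set, the pole depends only on $s$ and also only on $s'$, so it is constant. Hence only countably many poles $\zeta_1,\zeta_2,\dots$ occur.

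The ball $U_0$ is therefore covered by the relatively closed sets $\{a_f:bR_f\in\mathcal P_2\}$, where $b=1$ or $b=\lambda-\zeta_j$. By Baire's theorem, one of them contains an open ball $U$. With $\rho=bv$, which has at most two zeros, we have
$$\rho\,K(Z+a)\in\mathcal P_2\qquad\text{for all }a\in U.\tag{8}$$

*Step 3: $K$ is locally a polynomial.* We use the differencing argument familiar from the Darmois–Skitovich theorem [9]. Take distinct $\lambda_1,\dots,\lambda_4\in\Lambda$ with $\rho(\lambda_1)\ne0$. The third divided difference of (8) vanishes, so
$$\sum_{j=1}^4w_j\,K\big(Z(\lambda_j)+a(\lambda_j)\big)=0\qquad(a\in U)$$
for constants $w_j$ with $w_1\ne0$.

For $j=2,3,4$, take a difference in $a$ along the direction $\lambda-\lambda_j$. This removes the $j$th term. What remains says that all small third differences of $K$ vanish on the open interval $\{Z(\lambda_1)+a(\lambda_1):a\in U\}$. Since $K$ is continuous, it is a polynomial of degree at most two there.

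For $\lambda_1$ near any given point of $\Lambda$, these intervals share an open subinterval. So the polynomial, say $K_0$, is the same for all $\lambda_1$. Thus $K(Z+a)=K_0(Z+a)$ for $a\in U$.

*Step 4: $K_0$ is affine.* Let $V$ be the span of $\{K_0(Z+a):a\in\mathcal A\}$. As $K_0(Z+a)$ is polynomial in $a$, (8) gives $\rho V\subseteq\mathcal P_2$. Hence $\dim V\le3$.

Suppose that $K_0$ has degree two. Differentiating twice in $a$ gives $\mathcal P_2\subseteq V$, so $V=\mathcal P_2$. Differentiating once then gives $Z\in\mathcal P_2$ and $\lambda Z\in\mathcal P_2$. This means $Z\in\mathcal A$, contrary to Proposition 2.

So $K_0$ is affine and nonzero, which implies $1\in V$. Therefore $\rho\in\mathcal P_2$, and $v$ is rational.

*Step 5: propagation.* For every $f\in S$, the function $H'(f)=R_f/v$ is now rational. So is $K_0(H(f))$, which lies in $V$. Let $S_1$ be the set of $f\in S$ for which these two functions coincide. It is closed, and it is nonempty by Step 3.

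Let $f_0\in S_1$. Then $H'=K_0\circ H$ on $f_0(\Lambda)$, which is a nondegenerate interval by Proposition 2. Any $f\in S$ close to $f_0$ takes values in the interior of this interval on a nonempty open subset of $\Lambda$. The two rational functions associated with $f$ agree on that subset, and hence everywhere.

Thus $S_1$ is also open, and $S_1=S$. We conclude that $H'=K_0\circ H$ on $I$. Solving this linear differential equation proves the proposition. ∎

**Proposition 4.** *If $L$ lies on a line, then either $H$ is affine on $I$ or case (P) holds.*

*Proof.* See Appendix B. ∎

We can now prove the main result.

**Theorem 2.** *Assume (C), and let $n\ge2$ and $k\ge1$. A statistic $T$ is $\varphi$-efficient if and only if the model, $\varphi$ and $T$ are as in (E), (F) or (P).*

*Proof.* Sufficiency was shown in Section 1. For necessity, continue to write $H(u)=\varphi'(e^u)$, and let $I$ be the range of the joint log-density. If $H$ is affine on $I$, then (2) at $\mathrm x=(x,\dots,x)$ shows that $p_\theta$ is an exponential family. By Remark 1, case (E) holds.

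For $k=1$, the theorem now follows from Propositions 3 and 4 and Theorem 1.

Let $k\ge2$. We must show that $H$ is affine on $I$. At most one density in the model is constant. Fix $\lambda_0$ with $p_{\lambda_0}$ nonconstant, so that the range $I(\lambda_0)$ of $\log p_{\lambda_0}(\mathrm x)$ is a nondegenerate interval. Let $B\subseteq\Lambda$ be an open ball centred at $\lambda_0$.

The restriction of the model to any diameter of $B$ satisfies (2) with $k=1$, so it is of type (E), (F) or (P). The form of $H$ on $I(\lambda_0)$ determines the type, and in case (F) the exponent $\alpha$. Hence all diameters have the same type.

Suppose that the type is (F) or (P), and let $\Psi(p)=p^\alpha$ or $\Psi(p)=\log p$, respectively. From the form of the densities on each diameter,
$$\Psi(p_\lambda(x))=a(\lambda)+b(\lambda)\,\Psi(p_{\lambda_0}(x)),\qquad\lambda\in B.$$
The function $b:B\to\mathbb R$ is continuous, and it is injective by Remark 1. This is impossible for $k\ge2$.

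So the type is (E). For every $\lambda\in B$, the function $H'$ therefore takes on $I(\lambda)$ the same constant value that it takes on $I(\lambda_0)$. The set $\Lambda$ remains connected after removing one point. By continuity, $H'$ is constant on $I$. ∎

**Remark 2.** Under (C), an i.i.d. model that admits a $\varphi$-efficient statistic for even one $n\ge3$ is an ordinary exponential family. Case (P) shows that the divergence need not be the Kullback–Leibler divergence.

## 4 The Finite Support Case

On a finite sample space, the likelihoods of different samples can lie in disjoint intervals, and $\varphi$ can then be adapted to the model.

**Remark 3.** Consider a smooth one-parameter model on a finite set. Suppose that at $\theta_0$ the likelihoods of distinct unordered samples are distinct and have nonzero derivatives. Let $T$ be the score at $\theta_0$. For $\theta$ near $\theta_0$, the formula
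$$\varphi'(p_\theta(\mathrm x))=\log p_{\theta_0}(\mathrm x)+(\theta-\theta_0)T(\mathrm x)$$
defines $\varphi'$ on finitely many disjoint intervals. It extends to a smooth function with positive derivative. So every such model satisfies (2) locally for some $\varphi$, and connectedness cannot be dropped from Theorem 2.

Rigidity returns when the likelihoods of all samples meet at one parameter value. This happens for the full Bernoulli and categorical models, and for log-linear models with respect to counting measure.

**Theorem 3.** *Let $\mathcal X$ be finite with counting measure, and suppose that the model contains the uniform distribution. If $n\ge3$, a $\varphi$-efficient statistic exists only in case (E).*

*Proof.* Parametrize by $\lambda$, with the uniform distribution at $\lambda=0$, and keep the notation $H$ and $\ell_x$. All samples have the same log-likelihood $u_*$ at $0$, so $C$ is constant. Differentiating (2) at $0$ gives
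$$T(\mathrm x)=H'(u_*)\sum_i\nabla\ell_{x_i}(0)-\nabla Z(0).\tag{9}$$
Let $D(u)=H(u)-H(u_*)-H'(u_*)(u-u_*)$. For $x,y\in\mathcal X$, put $f_j=j\ell_x+(n-j)\ell_y$. By (2) and (9),
$$j\mapsto D(f_j(\lambda))\text{ is affine on }\{0,\dots,n\}\text{ for every }\lambda.\tag{10}$$

We first show that $D$ vanishes near $u_*$. The statistic $T$ is nonconstant, and the scores have mean zero. So along some line through $0$ there are $x,y$ whose scores satisfy $s_x>0>s_y$. Reversing the line and exchanging $x,y$ if necessary, we may assume that $s_x\ge|s_y|$.

Let $\varepsilon$ be the coordinate on this line. Then
$$d_j:=f_j-u_*=\big(js_x+(n-j)s_y\big)\varepsilon+o(\varepsilon).$$
Take $i=0$ if $s_x>|s_y|$, and $i=1$ otherwise. Since $n\ge3$, for small $\varepsilon\ne0$ the number $d_{n-1}$ has the sign of $d_n$, while $d_i$ has the opposite sign. Both are at most $q|d_n|$ in absolute value, for a constant $q<1$.

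The identity
$$(n-1-i)\,d_n=(n-i)\,d_{n-1}-d_i$$
also holds with $D(f_j)$ in place of $d_j$, by (10). Thus $D(f_n)/d_n$ is a convex combination of $D(f_{n-1})/d_{n-1}$ and $D(f_i)/d_i$. Define
$$M(\delta)=\sup_{0<|d|\le\delta}|D(u_*+d)/d|.$$
As $d_n$ covers a neighbourhood of $0$, we get $M(\delta)\le M(q\delta)$ for small $\delta$. Since $M(0+)=0$, iteration shows that $D$ vanishes near $u_*$.

Let $I_*$ be the largest interval containing $u_*$ on which $D=0$. The set
$$\Lambda_*=\{\lambda:n\ell_x(\lambda)\in I_*\text{ for all }x\}$$
is closed in $\Lambda$ and contains a neighbourhood of $0$.

Let $\lambda_1\in\Lambda_*\setminus\{0\}$ and $x\in\mathcal X$. Since $p_{\lambda_1}$ is not uniform, there is a $y$ with $\ell_y(\lambda_1)\ne\ell_x(\lambda_1)$. Then $f_1(\lambda_1)$ and $f_2(\lambda_1)$ are interior points of $I_*$. By (10), $D(n\ell_x(\lambda))=0$ on a ball around $\lambda_1$. The image of this ball under $n\ell_x$ is an interval meeting $I_*$, so it lies in $I_*$.

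Hence $\Lambda_*$ is open, and $\Lambda_*=\Lambda$. Thus $H$ is affine on the range of the log-likelihood, which gives (E). ∎

The restriction $n\ge3$ is necessary.

**Example 3.** Consider two Bernoulli$(\theta)$ trials, $0<\theta<1$. Let $g$ be a nonzero smooth function with compact support in $(0,\frac14)$. Extend it to $(0,1)$ by
$$g(\theta^2)=2g\big(\theta(1-\theta)\big)-g\big((1-\theta)^2\big),\qquad\tfrac12\le\theta<1.$$
The extension is smooth and compactly supported. For small $\varepsilon>0$, the function $\varphi'(p)=\log p+\varepsilon g(p)$ has a positive derivative and satisfies
$$\varphi'(\theta^2)+\varphi'\big((1-\theta)^2\big)=2\varphi'\big(\theta(1-\theta)\big),\qquad0<\theta<1.$$
So $\varphi'(p_\theta(\mathrm x))$ is affine in $x_1+x_2$. The sample mean is therefore $\varphi$-efficient for an infinite-dimensional family of functions $\varphi$.

## 5 Summary and Concluding Remarks

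We have determined when an i.i.d. sample of size $n\ge2$ attains the generalized CRLB of [7]. For continuous densities on a path-connected space, the only non-classical cases are (F) and (P), and both have a scalar parameter (Theorem 2). For the $\alpha$-CRLB, case (F) is the only one on any sample space (Theorem 1). On a finite space, an adapted $\varphi$ generically exists locally. However, only the classical case remains if the model contains the uniform distribution and $n\ge3$ (Theorem 3).

As in [7, Th. 6], we assumed that the support does not depend on the parameter. We also assumed that the observations are identically distributed, and further examples appear without this assumption. For instance, the joint density in case (F) keeps its form if $\sigma^2t(X_1)$ and $\sigma^2t(X_2)$ are independent beta prime variables with parameters $(\gamma_1,\gamma_2)$ and $(\gamma_2,\gamma_1)$, each with its own dominating measure. We have not classified such samples.

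## References

[1] J. Aczél, *Lectures on Functional Equations and Their Applications*, Academic Press, 1966.

[2] A. Azzalini and M. G. Genton, On Gauss's characterization of the normal distribution, *Bernoulli* 13 (2007), 169–174.

[3] T. Banakh, E. Jabłońska and W. Jabłoński, The continuity of additive and convex functions, which are upper bounded on non-flat continua in $\mathbb R^n$, arXiv:1805.01997.

[4] P. Bartlett, P. Grünwald, P. Harremoës, F. Hedayati and W. Kotłowski, Horizon-independent optimal prediction with log-loss in exponential families, arXiv:1305.4324.

[5] R. E. Carrillo, T. C. Aysal and K. E. Barner, A generalized Cauchy distribution framework for problems requiring robust behavior, *EURASIP J. Adv. Signal Process.* (2010).

[6] S. Dhadumia, Generalized Cramér–Rao inequalities associated with $(h,\tau)$-divergence and $(h,\tau)$-exponential family, arXiv:2611.14346.

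[7] S. Dhadumia and M. Ashok Kumar, Cramér–Rao type bounds for generalized exponential families, arXiv:2610.27679.

[8] A. V. Fend, On the attainment of Cramér–Rao and Bhattacharyya bounds for the variance of an estimate, *Ann. Math. Statist.* 30 (1959), 381–388.

[9] A. M. Kagan, Yu. V. Linnik and C. R. Rao, *Characterization Problems in Mathematical Statistics*, Wiley, 1973.

[10] H. Matsuzoe and A. Takatsu, Divergence and deformed exponential family, arXiv:2512.21532.

[11] J. Naudts, Estimators, escort probabilities, and $\phi$-exponential families in statistical physics, *J. Inequal. Pure Appl. Math.* 5 (2004), Article 102.

[12] J. Naudts, Generalised exponential families and associated entropy functions, *Entropy* 10 (2008), 131–149.

[13] R. A. Wijsman, On the attainment of the Cramér–Rao lower bound, *Ann. Statist.* 1 (1973), 538–542.

## Appendix

### A. Proof of Proposition 2

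If some $f\in S$ is constant, then $Z\in\mathcal A$ by (5). So it suffices to prove the first assertion.

Suppose that $Z\in\mathcal A$. Absorbing it into $a_f$, we may assume that $Z=0$. Let $T_f$ be the slope of $a_f$. Then every $f\in S$ is $C^1$, and
$$H'(f)\,f'=T_f.\tag{11}$$
In particular, each $\ell_x$ is constant or strictly monotone.

For $\lambda_1\ne\lambda_2$, the continuous function $x\mapsto\ell_x(\lambda_1)-\ell_x(\lambda_2)$ takes both signs. It therefore vanishes at some $z$, and $\ell_z$ is constant. By (6) with $f=n\ell_z$, the function $m:=v_z$ is affine.

Applying (6) and (11) to $f=\ell_x+(n-1)\ell_z$ gives $\ell_x'=T_f\,m/b$ for some $b\in\mathcal A\setminus\{0\}$. So each $\ell_x'$ is one of the following:

- a constant;
- a multiple of $m$;
- a nonzero multiple of $m/(\lambda-\zeta)$, where $m(\zeta)\ne0$.

A function of the third kind is determined by its pole and its residue.

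*The third kind does not occur.* Suppose that $\ell_x'$ has a pole $\zeta$ with residue $r$. Let $G=H^{-1}$, so that $f'=T_fG'(a_f)$ for all $f\in S$. Taking $f=n\ell_x$ shows that, on the open interval $a_{n\ell_x}(\Lambda)$, the function $G'$ agrees with a rational function having exactly one pole, with residue $nr$.

Let $\ell_y$ be close to $\ell_x$, and put $f=(n-1)\ell_x+\ell_y$. Then $T_f\ne0$, and $a_f$ maps a nonempty open subset of $\Lambda$ into that interval. Hence the rational function $f'$ has exactly one pole, with residue $nr$. Since $\ell_y'$ has at most one pole, it must have the pole $\zeta$ with residue $r$. Thus $\ell_y'=\ell_x'$.

It follows that $\{y:\ell_y-\ell_x\text{ is constant}\}$ is open as well as closed. This set contains $x$ but not $z$, which contradicts connectedness.

*The first two kinds are also impossible.* Each $\ell_x$ now lies in $\mathcal A$ or in $\operatorname{span}\{1,m^2\}$. Suppose that all of them lie in the same one of these spaces. Then $\ell_x=c(x)+\tau(x)w$, where $w=\lambda$ or $w=m^2$ ranges over a nondegenerate interval. By strict convexity, $\int e^{c+\tau w}d\mu=1$ forces $\tau=0$ almost everywhere. This contradicts identifiability.

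So $m$ is nonconstant, and there are $x,y$ with $\ell_x'=\tau_1m$ and $\ell_y'=\tau_2$, where $\tau_1\tau_2\ne0$. The members of $L$ near $\ell_x$ are not affine. The construction in Proposition 1 therefore gives $v_x\in\operatorname{span}\{1,m^2\}$.

By (6) and (11) with $f=n\ell_x$, the ratio $v_x/m$ is affine. Hence $v_x$ is a nonzero multiple of $m^2$. But for $f=(n-1)\ell_x+\ell_y$, the function $H'(f)v_x$ is then a nonzero multiple of
$$\frac{m^2}{(n-1)\tau_1m+\tau_2},$$
which is not affine. This contradicts (6). ∎

### B. Proof of Proposition 4

Write $\ell_x=\ell_{x_0}+\tau(x)\xi(\lambda)$, where $\tau$ and $\xi$ are continuous and $\tau$ is nonconstant. Normalization gives
$$\ell_x=\xi\tau(x)-\kappa(\xi),\qquad\kappa(\xi)=\log\int e^{\xi\tau}d\mu.$$
By identifiability, $\xi(\lambda)$ is injective. We use $\xi$ as the parameter, on an open interval $\Xi$. There $\kappa$ is smooth and $\kappa''>0$. Moreover, $m(\xi):=n\kappa'(\xi)$ lies in the interior $\mathcal J$ of the interval $n\tau(\mathcal X)$.

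Put $\Phi(\xi,s)=\xi s-n\kappa(\xi)$. Equation (5) becomes
$$H(\Phi(\xi,s))=Z(\xi)+C(s)+\lambda(\xi)T(s),\qquad(\xi,s)\in\Xi\times\mathcal J.$$
Solving for $C$ and $T$ from two values of $\xi$ shows that they are $C^1$. With $h=H'$, differentiation in $s$ gives
$$Y_\xi(s):=\xi\,h(\Phi(\xi,s))=C'(s)+\lambda(\xi)T'(s).\tag{12}$$
Also put $c(\xi)=\Phi(\xi,m(\xi))$, so that $c'(\xi)=\xi m'(\xi)$.

*Step 1: every interior point $u_*$ of $I$ equals $\Phi(\xi_0,s_0)$ for some $(\xi_0,s_0)\in\Xi\times\mathcal J$ with $\xi_0\ne0$ and $s_0\ne m(\xi_0)$.*

The level set $\{\Phi=u_*\}$ separates the open rectangle $\Xi\times\mathcal J$, so it is infinite. It meets the curve $s=m(\xi)$ at most twice, by the formula for $c'$. It meets the line $\xi=0$ only if $0\in\Xi$ and $u_*=-n\kappa(0)$. In that case, take any $\xi_0\ne0$ and $s_0=n(\kappa(\xi_0)-\kappa(0))/\xi_0$.

*Step 2: $h$ is smooth on the interior of $I$.*

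We use the standard method of smoothing by integration [1]. Choose a small rectangle $\Xi_0\times\mathcal J_0$ around $(\xi_0,s_0)$ on which $\xi\ne0$ and $\partial_\xi\Phi=s-m(\xi)\ne0$. For $\chi\in C_c^\infty(\Xi_0)$, the substitution $u=\Phi(\xi,s)$ shows that $\int Y_\xi(s)\chi(\xi)\,d\xi$ is smooth in $s\in\mathcal J_0$.

By (12), these integrals lie in the span of $C'$ and $T'$, and they approximate $Y_{\xi_0}$. The smooth members of a finite-dimensional function space form a closed subspace. So $Y_{\xi_0}$ is smooth on $\mathcal J_0$, and $h$ is smooth near $u_*$.

*Step 3: $h''=0$.*

Suppose that $h''(u_*)\ne0$. With $u=\Phi(\xi,s)$ and $c=c(\xi)$, we have $\partial_\xi u=(u-c)/\xi$. Hence
$$\partial_\xi Y=h+(u-c)h',\qquad\xi\,\partial_\xi^2Y=(u-c)^2h''+\big(2(u-c)-\beta\big)h',$$
where $\beta=\xi^2m'(\xi)$. By (12), both are multiples of $T'$ as functions of $s$.

Fix a small interval $U$ around $u_*$ on which $h''\ne0$. The function $h+(u-c)h'$ vanishes identically on $U$ for at most one $c$. Since $c'(\xi_0)\ne0$, there is an interval of values of $c$ for which
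$$(u-c)^2h''+\big(2(u-c)-\beta(c)\big)h'=A(c)\big(h+(u-c)h'\big),\qquad u\in U,\tag{13}$$
for some number $A(c)$.

Using three values of $c$, we see that $h''$, $uh''$ and $u^2h''$ lie in the span of $h$, $h'$ and $uh'$. The first three functions are independent, so the two spans coincide. Thus
$$h'=q_1h'',\qquad h=q_2h'',$$
where $q_1,uq_1,q_2$ form a basis of the polynomials of degree at most two in $u$. Differentiating $q_1h=q_2h'$ and dividing by $h''$ gives
$$q_1(q_1-q_2')=q_2(1-q_1').\tag{14}$$

If $q_1$ were constant, then $q_2$ would have degree two, and (14) would fail. So $q_1$ has degree one. By the basis property, it does not divide $q_2$. Hence (14) forces $q_1'=1$ and $q_2'=q_1$, that is,
$$q_1=u-u_1,\qquad q_2=\tfrac12(u-u_1)^2+d$$
for constants $u_1$ and $d$.

Dividing (13) by $h''$ now gives the polynomial identity
$$(u-c)^2+\big(2(u-c)-\beta(c)\big)q_1=A(c)\big(q_2+(u-c)q_1\big).$$
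The leading coefficients give $A(c)=2$. Evaluating at $u=u_1$ gives $(u_1-c)^2=2d$. This cannot hold for an interval of values of $c$, so $h''=0$.

*Step 4: identification of the model.*

By Step 3, $h$ is affine on $I$. If it is constant, then $H$ is affine. Otherwise $h(u)=A_0(u-u_0)$ with $A_0\ne0$, and
$$Y_\xi(s)=A_0\big[\xi^2s-\xi(n\kappa(\xi)+u_0)\big].$$
By (12), the points $\big(\xi^2,\ \xi(n\kappa(\xi)+u_0)\big)$ lie on a line. Therefore
$$\xi\big(n\kappa(\xi)+u_0\big)=a\xi^2+b$$
for constants $a,b$. Strict convexity of $\kappa$ gives $b\ne0$. It follows that $0\notin\Xi$ and $b/\xi>0$. Put
$$\sigma=\frac{n\xi}b,\qquad t=-\frac bn\Big(\tau-\frac an\Big).$$
Then $\ell_x=u_0/n-\sigma t(x)-1/\sigma$.

Normalization says that the image of $e^{u_0/n}\mu$ under $t$ has Laplace transform $e^{1/\sigma}$ on an interval. By uniqueness, it is the measure specified in (P). In particular, $t\ge0$ everywhere by (C), so $I\subseteq(-\infty,u_0)$ and $A_0<0$. Up to an increasing affine map, $H(u)=-(u-u_0)^2$. This is case (P) with the constant $e^{u_0/n}$. ∎

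### C. Details of Examples 1 and 2

In both examples, (2) holds and $G_n^{(\varphi)}=\lambda'r'>0$. Differentiation under the integral is justified by the bounded score in Example 1 and by exponential moments in Example 2. Write $W=\int[\varphi''(p_\theta)]^{-1}d\mu^n$. The right side of (1) is then $r'/(\lambda'W)$.

**Example 1.** With $\alpha=-q/2$,
$$p_\theta(\mathrm x)^\alpha=N_q^{-q}\big(|x_1|^q+|x_2|^q+\theta^q+\theta^{-q}|x_1x_2|^q\big),$$
so $\lambda'=2N_q^{-q}\theta^{-q-1}$.

Put $\gamma=1/q>1$. The variable $\eta=|X_1/\theta|^q$ is beta prime $(\gamma,\gamma)$. Hence $\mathbb E\eta=1/(1-q)$ and $\mathbb E(1+\eta)^{-1}=1/2$. This gives
$$r(\theta)=\frac{\theta^{2q}}{(1-q)^2},\qquad W=\frac{N_q^q\,\theta^{-q}}4,\qquad\frac{r'}{\lambda'W}=\frac{4q\,\theta^{4q}}{(1-q)^2}.$$

Under the escort distribution, the observations are independent and $\eta$ is beta prime $(\gamma,\gamma+1)$. Its mean is $1$ and its second moment is $(1+q)/(1-q)$. Therefore
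$$V_{\varphi_\alpha,\theta}[T]=\theta^{4q}\Big[\Big(\frac{1+q}{1-q}\Big)^2-1\Big]=\frac{4q\,\theta^{4q}}{(1-q)^2}.$$

**Example 2.** Let $s=\sum_it(X_i)$. Its first three cumulants are $n\theta^{-2}$, $2n\theta^{-3}$ and $6n\theta^{-4}$. The joint density is less than $1$, so
$$\varphi'(p_\theta)=-(\theta s+n/\theta)^2,\qquad\lambda=-\theta^2,\qquad\frac1{\varphi''(p_\theta)}=\frac{p_\theta}{2\theta(s+n\theta^{-2})}.$$
Since $\mathbb E_\theta[s-n\theta^{-2}]=0$, the escort mean of $T=s^2$ is $n^2\theta^{-4}$. Hence
$$W\,V_{\varphi,\theta}[T]=\frac1{2\theta}\,\mathbb E_\theta\big[(s-n\theta^{-2})^2(s+n\theta^{-2})\big]=\frac{2n^2}{\theta^6}+\frac{3n}{\theta^5}=\frac{r'}{\lambda'},$$
which is equality in (1).
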